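# The Superlinear Rate of BFGS and DFP Updates in a Nonmonotonic Trust Region Method for Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Zhu's nonmonotonic reduced Hessian trust region method for equality constrained optimization, with BFGS or DFP updates made under a simple update criterion. We assume Lipschitz second derivatives, a full rank constraint Jacobian with Lipschitz QR factors, and convergence of the iterates to a Kuhn–Tucker point $x_*$ satisfying the second order sufficient condition. For DFP we also assume that the matrices are bounded. No Dennis–Moré condition is assumed. If the reduced Hessian has order $t\ge2$, we prove the asymptotic bound
$$\limsup_{k\to\infty}\|x_k-x_*\|^{2/k^2}\le 2^{-1/(t-1)}.$$
For both updates and every $t\ge2$ we construct quadratic examples in which the limit is at least $1-1/t$. The worst-case exponent therefore has order $k^2/t$, and the constant is exact for $t=2$. The results include the unconstrained case.

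## 1. Introduction

We are concerned with the problem
$$\min f(x)\quad\text{s.t.}\quad c(x)=0, \tag{1.1}$$
where $f:R^n\to R$, $c:R^n\to R^m$ and $0\le m<n$. The reduced Hessian methods of Coleman and Conn [6] and of Nocedal and Overton [14] solve it with a quasi-Newton matrix of order $t=n-m$. Byrd and Nocedal [4] and Gilbert [10] analyzed line search versions.

Zhu [19] combined such a method with a trust region, a correction step and the nonmonotonic test of Grippo, Lampariello and Lucidi [11]. Theorem 4.4 of [19] states that the iterates $x_k$ converge two-step q-superlinearly, and that the uncorrected points converge one-step q-superlinearly. It assumes that the matrices are bounded and satisfy a Dennis–Moré condition, and it gives no quantitative estimate of $e_k=\|x_k-x_*\|$.

Such estimates have been studied mostly without constraints. The superlinear convergence of BFGS and DFP is classical [1, 7]. Rodomanov and Nesterov [17] and Jin and Mokhtari [12] obtained explicit bounds of the form $(C/k)^{k/2}$, and the preprint [20] treats BFGS with linear equality constraints. To our knowledge, bounds with an exponent of order $k\ln k$ are the best available for these updates with unit steps in general dimension.

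Faster rates are known for other methods. The greedy and randomized updates of Rodomanov and Nesterov [16] and of Lin, Ye and Zhang [13] reach an exponent of order $k^2$, using Hessian information along specially chosen directions. Multistep quadratic convergence is known with exact line searches [2] and for Broyden's unsymmetric update [8].

We show that the ordinary BFGS and DFP updates already have an exponent of order $k^2$, also with nonlinear constraints. We use Zhu's algorithm and fix the secant pair and the update criterion, which [19] does not spell out. We keep the smoothness, rank, convergence and second order assumptions of [19]. We drop the Dennis–Moré assumption, and for BFGS we also drop the boundedness of the matrices. Both conclusions of Zhu's theorem remain true, and in addition
$$\limsup_{k\to\infty}e_k^{2/k^2}\le 2^{-1/(t-1)}, \tag{1.2}$$
where the right side means $0$ if $t=1$. This constant does not depend on the conditioning of the problem.

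For every $t\ge2$ we also give examples with $\lim e_k^{2/k^2}\ge 1-1/t$. The two constants agree for $t=2$, and their logarithms always differ by a factor below $1/\ln2$. The bound (1.2) is asymptotic for a fixed problem, so it does not replace the estimates of [12, 17] in the early iterations.

The proof rests on the fact that each step lies nearly in the range of the preceding error matrix. Ge and Powell [9] studied the relation between steps and error matrices to prove that the BFGS and DFP matrices converge, and Powell [15] analyzed unit steps on quadratics in two variables. Our tool is a complex determinant that turns this relation into a count of the slow iterations.

Section 2 states the algorithm. Section 3 shows that the full step is eventually accepted. Section 4 proves (1.2), and Section 5 gives the examples.

## 2. Algorithm

Norms are Euclidean unless marked otherwise, and a subscript $k$ or $*$ on a function denotes its value at $x_k$ or $x_*$. Let $g=\nabla f$, and let $A(x)$ be the $n\times m$ matrix of constraint gradients. Write $A=YR$, where $[Y,Z]$ is orthogonal and $R$ is upper triangular. Put
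$$z=Z^Tg,\qquad \lambda=R^{-1}Y^Tg,\qquad L(x,\lambda)=f(x)-\lambda^Tc(x),\qquad W=\nabla_{xx}^2L.$$
When $m=0$, we take $Z=I$ and omit all terms involving $c$.

Given $x_k$, a positive definite matrix $B_k$ and a radius $\Delta$, a *trial* is formed as follows. The tangential step $s$ solves
$$\min\ z_k^Ts+\tfrac12s^TB_ks\quad\text{s.t.}\quad\|s\|\le\Delta,$$
so that
$$(B_k+\nu I)s=-z_k,\qquad \nu\ge0,\qquad \nu(\Delta-\|s\|)=0. \tag{2.1}$$
The normal step is
$$v=-\alpha R_k^{-T}c_k,\qquad \alpha=\min\{1,\ \Delta/(\|c_k\|\,\|R_k^{-1}\|)\},$$
with $\alpha=1$ if $c_k=0$. The main step and its correction are
$$p=Z_ks+Y_kv,\qquad d=-Y_kR_k^{-T}\,[c(x_k+p)-(1-\alpha)c_k]. \tag{2.2}$$
Note that $\|p\|^2\le2\Delta^2$.

The merit function is $\phi(x,\rho)=f(x)+\rho\|c(x)\|_1$. For a fixed $\tau>0$, its parameter is
$$\rho_k=\begin{cases}\rho_{k-1},&\text{if }\rho_{k-1}\ge\tau+\|\lambda_k\|_\infty,\\ \max\{\rho_{k-1},\|\lambda_k\|_\infty\}+\tau,&\text{otherwise.}\end{cases} \tag{2.3}$$
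The actual and predicted reductions are
$$\mathrm{ared}=\phi(x_k,\rho_k)-\phi(x_k+p+d,\rho_k),$$
$$\mathrm{pred}=-z_k^Ts-\tfrac12s^TB_ks+\alpha(\lambda_k^Tc_k+\rho_k\|c_k\|_1).$$

To describe both updates, let
$$\mathcal U(X,a,a')=X-\frac{Xaa^TX}{a^TXa}+\frac{a'a'^T}{a^Ta'}. \tag{2.4}$$
Its inverse is
$$\mathcal U(X,a,a')^{-1}=\Big(I-\frac{aa'^T}{a^Ta'}\Big)X^{-1}\Big(I-\frac{a'a^T}{a^Ta'}\Big)+\frac{aa^T}{a^Ta'}. \tag{2.5}$$
The BFGS update is $B_{k+1}=\mathcal U(B_k,s_k,y_k)$, and the DFP update is $B_{k+1}^{-1}=\mathcal U(B_k^{-1},y_k,s_k)$. The same formula is used throughout a run.

**Algorithm NTRA.** The constants satisfy $0<\mu<\eta<1$ and $0<r_0\le r_1<1\le r_2$, and $M\ge0$ is an integer.

*Step 0.* Choose $x_0$, $\Delta>0$, $\rho_{-1}>0$ and a symmetric positive definite $B_0$. Set $k=0$.

*Step 1.* Stop if $z_k=0$ and $c_k=0$. Otherwise compute $\rho_k$ and choose an integer $M_k$ with $0\le M_k\le\min\{k,M\}$.

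*Step 2.* Form the trial with radius $\Delta$.

*Step 3.* If
$$\max_{0\le j\le M_k}\phi(x_{k-j},\rho_{k-j})-\phi(x_k+p+d,\rho_k)<\mu\,\mathrm{pred},$$
replace $\Delta$ by a number in $[r_0\Delta,r_1\Delta]$ and return to Step 2.

*Step 4.* Accept the trial, denote its vectors by $s_k,v_k,p_k,d_k$, and set $x_{k+1}=x_k+p_k+d_k$. Choose the next radius in $[\Delta,r_2\Delta]$ if $\mathrm{ared}\ge\eta\,\mathrm{pred}$, and in $[r_1\Delta,\Delta)$ otherwise.

*Step 5.* Put $y_k=z_{k+1}-z_k$. If
$$\|v_k\|\le\|s_k\|^{3/2}\quad\text{and}\quad s_k^Ty_k>0, \tag{2.6}$$
compute $B_{k+1}$ by the chosen update. Otherwise set $B_{k+1}=B_k$. Increase $k$ by one and go to Step 1.

Steps 0–4 are those of [19], with a slightly freer choice of $M_k$. The idea of skipping the update when the normal step is relatively long comes from [14]; see also [10]. The test (2.6) needs no additional gradient.

We call a trial *good* if $\mathrm{ared}\ge\eta\,\mathrm{pred}$. A good trial is accepted and does not reduce the radius. We write $U$ for the set of indices at which (2.6) holds.

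## 3. Acceptance of the Full Step

The following assumptions are in force in Sections 3 and 4. They are numbered as in [19].

**Assumption A1.** The iterates and all trial points $x_k+p$ and $x_k+p+d$ lie in a compact convex set $\Omega$, on which $f$ and $c$ have Lipschitz second derivatives.

**Assumption A2.** The rank of $A(x)$ is $m$ on $\Omega$.

**Assumption A3.** The factors $Y$, $Z$ and $R$ are Lipschitz on $\Omega$.

**Assumption A4 (for DFP only).** The sequence $\{B_k\}$ is bounded.

**Assumption A5.** The sequence $\{x_k\}$ is infinite and converges to a Kuhn–Tucker point $x_*$.

**Assumption A6.** With $W_*=W(x_*,\lambda_*)$, the matrix $G=Z_*^TW_*Z_*$ is positive definite.

Assumption A7 of [19], that $\|(B_k-G)s\|=o(\|p\|)$, is not made.

The letters $C$ and $\kappa$ denote positive constants that may depend on the run and may change between occurrences. We write $a_k\asymp a_k'$ when each quantity is bounded by a constant multiple of the other. All estimates are for sufficiently large $k$.

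The multipliers $\lambda_k$ are bounded, and every change in (2.3) adds at least $\tau$. Hence $\rho_k$ is eventually a constant $\rho\ge\tau+\|\lambda_*\|_\infty$. Define
$$\theta_k=\phi(x_k,\rho)-f(x_*),\qquad \delta_k=(e_k+e_{k+1})^{1/2},\qquad b_k=1+\max_{j\le k}\|B_j\|.$$

**Lemma 3.1.** *We have*
$$e_k\asymp\|z_k\|+\|c_k\|,\qquad \theta_k\asymp e_k^2+\|c_k\|\asymp\|z_k\|^2+\|c_k\|. \tag{3.1}$$
*Every trial at $x_k$ satisfies*
$$d=O(\|p\|^2),\qquad c(x_k+p+d)=(1-\alpha)c_k+O(\|p\|\|d\|), \tag{3.2}$$
$$\mathrm{ared}-\mathrm{pred}=\tfrac12s^T(B_k-G)s+O\big(\|v\|\|p\|+(e_k+\|p\|)\|p\|^2\big), \tag{3.3}$$
$$\mathrm{ared}\ge\mathrm{pred}-C\|p\|^2,\qquad \mathrm{pred}\ge\tfrac12s^TB_ks+\kappa\|v\|, \tag{3.4}$$
$$\mathrm{pred}\ge\kappa\|z_k\|\min\{\Delta,\|z_k\|/b_k\}+\kappa\min\{\Delta,\|c_k\|\}. \tag{3.5}$$
*The accepted trial satisfies*
$$\|p_k\|=O(\delta_k^2),\qquad y_k=Gs_k+O(\|v_k\|+\delta_k^2\|p_k\|). \tag{3.6}$$

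*Proof.* Since $z(x)=Z(x)^T\nabla_xL(x,\lambda_*)$, we have
$$z_k=Z_*^TW_*(x_k-x_*)+O(e_k^2),\qquad c_k=A_*^T(x_k-x_*)+O(e_k^2).$$
By A6 the two linear terms together define an injective map. This gives the first part of (3.1).

Put $w=Z_*^T(x_k-x_*)$. Then $e_k^2=\|w\|^2+O(\|c_k\|^2+e_k^4)$, and expansion of $L(\cdot,\lambda_*)$ gives
$$\theta_k=\tfrac12w^TGw+(\lambda_*^Tc_k+\rho\|c_k\|_1)+O(e_k\|c_k\|+e_k^3).$$
The term in parentheses is $\asymp\|c_k\|$, and the rest of (3.1) follows.

By A1 the steps $p$ are bounded. The identities $A_k^Tp=-\alpha c_k$ and $A_k^Td=(1-\alpha)c_k-c(x_k+p)$ give (3.2). As $\nabla_xL(x_k,\lambda_k)=Z_kz_k$ is orthogonal to $Y_kv+d$,
$$L(x_k+p+d,\lambda_k)-L(x_k,\lambda_k)=z_k^Ts+\tfrac12s^TGs+O\big(\|v\|\|p\|+(e_k+\|p\|)\|p\|^2\big).$$
By (3.2), the function $\lambda_k^Tc+\rho\|c\|_1$ changes by $-\alpha(\lambda_k^Tc_k+\rho\|c_k\|_1)+O(\|p\|^3)$. Adding the two changes proves (3.3). The first part of (3.4) follows because $B_k$ is positive definite.

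The tangential part of pred is at least $\frac12s^TB_ks$ by (2.1). It is also at least the Cauchy decrease $\frac12\|z_k\|\min\{\Delta,\|z_k\|/b_k\}$. The remaining part is at least $\tau\alpha\|c_k\|$. These bounds give the rest of (3.4) and (3.5).

Finally, $s_k=Z_k^T(x_{k+1}-x_k)$ and $v_k=O(e_k)$, which bounds $p_k$. By A3 and the formula for $z(x)$ above,
$$y_k=Z_*^TW_*(x_{k+1}-x_k)+O(\delta_k^2\|x_{k+1}-x_k\|).$$
Substituting (2.2) and using (3.2) gives (3.6). ∎

**Lemma 3.2.** *Every trial at $x_k$ satisfies $\theta_k\le Cb_k\Delta^2$ and $\mathrm{pred}\ge\kappa\theta_k/b_k$.*

*Proof.* Suppose a trial is not good. Then $\mathrm{pred}\le C\Delta^2$ by (3.4). From (3.5) we obtain $\|z_k\|^2\le Cb_k\Delta^2$, and either $\|c_k\|\le C\Delta^2$ or $\Delta\ge1/C$. In both cases $\theta_k\le Cb_k\Delta^2$. The next trial has radius at least $r_0\Delta$, and by (3.4) the value of $\theta$ at its base point is at most $\theta_k+C\Delta^2$. So it satisfies the first assertion with a fixed constant.

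After a good trial, $\theta$ does not increase and the radius does not decrease. The first assertion now follows by induction over the trials. Inserting $\Delta\ge\kappa(\theta_k/b_k)^{1/2}$ into (3.5) and using (3.1) gives the second. ∎

Both updates are invariant under the scaling
$$\hat s=G^{1/2}s,\qquad \hat y=G^{-1/2}y,\qquad \hat z=G^{-1/2}z,\qquad \hat B=G^{-1/2}BG^{-1/2}.$$
Let $(X_k,a_k,a_k')$ be $(\hat B_k,\hat s_k,\hat y_k)$ for BFGS and $(\hat B_k^{-1},\hat y_k,\hat s_k)$ for DFP. Then $X_{k+1}=\mathcal U(X_k,a_k,a_k')$ for $k\in U$. For such $k$ put
$$\xi_k=\frac{a_k^TX_ka_k}{\|a_k\|^2},\qquad \xi_k'=\frac{\|X_ka_k\|^2}{a_k^TX_ka_k},\qquad \omega_k=(\xi_k'-\xi_k)+(\xi_k-1-\ln\xi_k).$$
Both terms of $\omega_k$ are nonnegative. Set $\omega_k=0$ for $k\notin U$. We use the function $\psi(X)=\operatorname{tr}X-\ln\det X$ of Byrd and Nocedal [3], which satisfies $\psi(X)\ge\|X\|/2$.

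**Lemma 3.3.** *For large $k$, the first condition in (2.6) implies the second, and*
$$\|\hat y_k-\hat s_k\|\le C\delta_k\|\hat s_k\|\qquad(k\in U), \tag{3.7}$$
$$\psi(X_k)+\sum_{j<k}\omega_j\le C+C\sum_{j<k}\delta_j. \tag{3.8}$$
*If $\sum\delta_k<\infty$, then $B_k$ and $B_k^{-1}$ are bounded, $B_{k+1}-B_k\to0$, and*
$$\|(B_k-G)s_k\|=o(\|s_k\|)\qquad(k\in U). \tag{3.9}$$

*Proof.* Suppose $\|v_k\|\le\|s_k\|^{3/2}$. Then $s_k\ne0$, because $p_k\neq0$, and (3.6) gives the inequality in (3.7). In particular $s_k^Ty_k>0$.

For $k\in U$ we have $\det X_{k+1}=\det X_k\cdot a_k^Ta_k'/(a_k^TX_ka_k)$. Together with the trace of (2.4), this gives
$$\psi(X_{k+1})=\psi(X_k)-\omega_k+\frac{\|a_k'\|^2}{a_k^Ta_k'}-1-\ln\frac{a_k^Ta_k'}{\|a_k\|^2}=\psi(X_k)-\omega_k+O(\delta_k).$$
Summation proves (3.8).

If $\sum\delta_k<\infty$, then $\psi(X_k)$ is bounded, and hence so are $X_k$ and $X_k^{-1}$. Also $\omega_k\to0$, so along $U$ we have $\xi_k,\xi_k'\to1$ and
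$$\|(X_k-I)a_k\|^2/\|a_k\|^2=\xi_k\xi_k'-2\xi_k+1\to0.$$
With (3.7), this yields (3.9) for either update. By (2.4) it also yields $X_{k+1}-X_k\to0$, and so $B_{k+1}-B_k\to0$. ∎

**Lemma 3.4.** *The sum $\sum\delta_k$ is finite. For large $k$ the accepted trial is good, and $\theta_{k+1}\le(1-\kappa)\theta_k$.*

*Proof.* By A5 the right side of (3.8) is $o(k)$. Hence $b_k=o(k)$ for BFGS. For DFP this holds by A4.

We claim that there is $\bar\omega>0$ such that, for large $k$, the accepted trial is good whenever $\omega_k\le\bar\omega$. If $k\notin U$, then $\|s_k\|^2<\|v_k\|^{4/3}$. Thus $\|p_k\|^2=o(\|v_k\|)$, and the claim follows from (3.4).

Now let $k\in U$, and fix $\epsilon\in(0,1)$ with $\epsilon/(1-\epsilon)<1-\eta$. If $\bar\omega$ is small, then $\xi_k$ is close to $1$, and
$$s_k^TB_ks_k\ge(1-\epsilon)s_k^TGs_k.$$
This is immediate for BFGS. For DFP it follows from (3.7) and the inequality $(\hat s^T\hat B\hat s)(\hat y^T\hat B^{-1}\hat y)\ge(\hat s^T\hat y)^2$. The remainder in (3.3) is $o(\|s_k\|^2)$, so (3.3) and (3.4) give
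$$\mathrm{ared}-\mathrm{pred}\ge-\big(\epsilon/(1-\epsilon)+o(1)\big)\,\mathrm{pred}.$$
The claim is proved. By (3.8), only $o(k)$ of the first $2k$ accepted trials fail to be good.

By Step 3, the quantity $\Theta_k=\max_{0\le j\le M}\theta_{k-j}$ is eventually nonincreasing. By Lemma 3.2, a good trial at $x_j$ gives $\theta_{j+1}\le(1-\kappa/b_j)\theta_j$. If the accepted trials with indices $j,\dots,j+M$ are all good, it follows that $\Theta_{j+M+1}\le(1-\kappa/b_j)\Theta_j$. The interval $[k,2k)$ contains $k/(M+1)-o(k)$ disjoint blocks of this kind. Therefore
$$\Theta_{2k}/\Theta_k\le\exp(-\kappa k/b_{2k})\to0.$$
So $\Theta_k$ decreases faster than every power of $1/k$, and $\delta_k=O(\Theta_k^{1/4})$ is summable. Lemma 3.3 now shows that $b_k$ is bounded and $\omega_k\to0$, which gives the other assertions. ∎

Lemmas 3.1–3.4 imply that every trial at $x_k$ satisfies
$$\Delta\ge\kappa\theta_k^{1/2},\qquad \alpha=1,\qquad \|v\|\asymp\|c_k\|,\qquad \|s\|=O(\|z_k\|),\qquad \nu=O(1). \tag{3.10}$$
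Here $\alpha=1$ because $\|c_k\|=O(\theta_k)=o(\Delta)$, and the last estimate follows from $\nu\le\|z_k\|/\Delta$. By (3.2) we also have
$$e_{k+1}=O(e_k),\qquad \|c_{k+1}\|=O(e_k^3). \tag{3.11}$$
It remains to treat the rejected trials, about which (3.9) says nothing directly.

**Theorem 3.5.** *Under A1–A3, A5 and A6, and also A4 for DFP, all but finitely many trials are good. For large $k$,*
$$s_k=-B_k^{-1}z_k,\qquad v_k=-R_k^{-T}c_k.$$

*Proof.* Consider any infinite sequence of trials that are not good. Denote their base points by $x_k$, their tangential steps by $s'$ and their multipliers by $\nu'$. By (3.4) and (3.10), $\|c_k\|=O(\|z_k\|^2+\|c_k\|^2)$. Thus $\sigma_k=\|z_k\|$ satisfies $\sigma_k^2\asymp\theta_k$.

By Lemma 3.4 we can pass to a subsequence along which, for each fixed $j\ge0$,
$$B_{k+j}\to B,\qquad z_{k+j}/\sigma_k\to z^j,\qquad s_{k+j}/\sigma_k\to s^j,\qquad \nu_{k+j}\to\nu^j,$$
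where $\nu_{k+j}$ is the multiplier of the accepted trial. We may also assume that $s'/\sigma_k\to\bar s$ and $\nu'\to\bar\nu$. The matrix $B$ is positive definite, $\|z^0\|=1$, and $z^j\to0$ as $j\to\infty$.

Let $\mathcal N=\ker(B-G)$. We have $v_{k+j}=O(\sigma_k^2)$. So if $s^j\ne0$, then eventually $k+j\in U$ and (3.9) applies. Together with (2.1) and (3.6), this gives
$$s^j\in\mathcal N,\qquad (G+\nu^jI)s^j=-z^j,\qquad z^{j+1}=z^j+Gs^j=-\nu^js^j. \tag{3.12}$$
On the other hand,
$$\bar s=-(B+\bar\nu I)^{-1}z^0\notin\mathcal N, \tag{3.13}$$
since otherwise (3.3) and (3.4) would make the chosen trials good.

By (3.12), $G^{-1}z^0=-\sum_js^j\in\mathcal N$, and so $B^{-1}z^0=G^{-1}z^0\in\mathcal N$. Hence $\bar\nu>0$. As the sequence of trials was arbitrary, all but finitely many trials with $\nu=0$ are good.

Suppose that all $\nu^j$ are positive. Then $s^j=(G+\nu^{j+1}I)s^{j+1}/\nu^j$, so
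$$\operatorname{span}\{s^0,\dots,s^{t-1}\}=\operatorname{span}\{s^{t-1},Gs^{t-1},\dots,G^{t-1}s^{t-1}\}.$$
This space is invariant under $G$, lies in $\mathcal N$ and contains $z^0$. It therefore contains $\bar s$, contrary to (3.13).

Let $j$ be the first index with $\nu^j=0$. By (3.12), $s^j\ne0$ and $z^{j+1}=0$. Put $l=k+j+1$. By Lemma 3.4, the first radius used at $x_l$ is at least $\|s_{l-1}\|\ge\kappa\sigma_k$. By (3.1) and (3.11), $\theta_l=o(\sigma_k^2)$.

Choose $C_1$ with $\|B_i^{-1}z_i\|<C_1\theta_i^{1/2}$ for all large $i$. We have found arbitrarily late trials with $\Delta\ge C_1\theta_l^{1/2}$. Such a trial has $\nu=0$ and is therefore good, so the same inequality holds at the next trial. By induction all later trials are good, which is a contradiction.

Thus the radius is reduced only finitely often. Since $B_k^{-1}z_k\to0$, the formulas follow from (2.1) and (3.10). ∎

## 4. Local Convergence Rate

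We first observe that an update is skipped only after a step of quadratic convergence.

**Lemma 4.1.** *For $k\in U$ we have $e_k\asymp\|s_k\|\asymp\|z_k\|$ and $e_{k+1}=o(e_k)$. For $k\notin U$ we have $e_k=O(e_{k-1}^2)$. Consequently $e_{k+1}=o(e_{k-1})$ and $\delta_k^{1/k}\to0$.*

*Proof.* By Theorem 3.5, $\|s_k\|\asymp\|z_k\|$ and $\|v_k\|\asymp\|c_k\|$. If $k\in U$, then $\|c_k\|=o(\|z_k\|)$, and $z_{k+1}=y_k-B_ks_k=o(\|s_k\|)$ by (3.7) and (3.9). If $k\notin U$, then $\|z_k\|=O(\|c_k\|^{2/3})$. The assertions now follow from (3.1) and (3.11). ∎

For a real unit vector $u$, let $P_u=I-uu^T$. Let $E$ be real symmetric and $\zeta$ complex. Suppose that $S=(I-\zeta E)^{-1}$ exists and that $a=u^TSu\ne0$. Then
$$\det(I-\zeta P_uEP_u)=a\det(I-\zeta E),\qquad (I-\zeta P_uEP_u)^{-1}=S-\frac{Suu^TS}{a}+uu^T. \tag{4.1}$$
In an orthonormal basis beginning with $u$, these are the cofactor and Schur complement formulas.

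For $\varepsilon>0$ and $\mathrm i=\sqrt{-1}$, define
$$S_\varepsilon(E)=(I+\mathrm iE/\varepsilon)^{-1},\qquad D_\varepsilon(E)=|\det(I+\mathrm iE/\varepsilon)|.$$
Diagonalizing $E$ shows that $\|S_\varepsilon(E)\|\le1$, $\|S_\varepsilon(E)E\|\le\varepsilon$ and $D_\varepsilon(E)\ge1$. Moreover, $\ln D_\varepsilon(E)$ is the sum of $\frac12\ln(1+x^2/\varepsilon^2)$ over the eigenvalues $x$ of $E$. For matrices of order $t$, Weyl's inequality therefore gives
$$|\ln D_\varepsilon(E)-\ln D_\varepsilon(E')|\le t\|E-E'\|/\varepsilon. \tag{4.2}$$

**Lemma 4.2.** *Let $u$ and $w$ be real unit vectors. Then $D_\varepsilon(P_uEP_u)\le D_\varepsilon(E)$. If $\|S_\varepsilon(E)w\|\le\beta\le1$, then*
$$D_\varepsilon(P_wP_uEP_uP_w)\le(\tfrac14+4\beta)\,D_\varepsilon(E).$$

*Proof.* Put $S=S_\varepsilon(E)$, $a=u^TSu$ and $\xi=u^Tw$. We have $S=S^T$, $\operatorname{Re}a>0$ and $|a|\le1$. The first assertion follows from (4.1). Applying (4.1) twice gives
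$$\frac{D_\varepsilon(P_wP_uEP_uP_w)}{D_\varepsilon(E)}=\big|a\,w^TSw-(u^TSw)^2+a\xi^2\big|\le2\beta+|a|\xi^2.$$
Write $u=\xi w+u'$ with $u'\perp w$. Then $a=u'^TSu'+\xi(2u'+\xi w)^TSw$, and hence $|a|\le1-\xi^2+2\beta$. Since $\xi^2(1-\xi^2)\le\frac14$, the result follows. ∎

Let $\gamma_k=e_{k+1}/e_k$ and $U_2=\{k:\ k\in U,\ k+1\in U\}$. The next lemma counts the slow iterations.

**Lemma 4.3.** *Let $N(\sigma)$ be the number of $k\in U_2$ with $\gamma_k\ge\sigma$. Then*
$$\limsup_{\sigma\downarrow0}\frac{N(\sigma)}{\log_2(1/\sigma)}\le t-1.$$

*Proof.* Put $E_k=X_k^{-1}-I$, and put $u_k=\hat s_k/\|\hat s_k\|$ for $k\in U$. The matrices $E_k$ are bounded. By (2.5) and (3.7),
$$E_{k+1}=P_{u_k}E_kP_{u_k}+O(\delta_k)\quad(k\in U),\qquad E_{k+1}=E_k\quad(k\notin U). \tag{4.3}$$

Since $\hat B_k\hat s_k=-\hat z_k$, we have $\hat z_k+\hat s_k=-E_kw_k$, where $w_k=\hat z_k$ for BFGS and $w_k=\hat s_k$ for DFP. Let $k\in U_2$. Then $w_k=O(e_k)$, and (3.7) gives
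$$\hat z_{k+1}=-E_kw_k+O(\delta_ke_k).$$
By (3.9), $\hat s_{k+1}=-\hat z_{k+1}+o(\|\hat s_{k+1}\|)$, and by Lemma 4.1, $\|\hat s_{k+1}\|\asymp e_{k+1}$. It follows that
$$\|S_\varepsilon(E_k)u_{k+1}\|\le C_2\,\frac{\varepsilon+\delta_k}{\gamma_k}+o(1), \tag{4.4}$$
where neither $C_2$ nor the term $o(1)$ depends on $\varepsilon$.

Fix $\beta\in(0,1/8)$. Choose $k_\beta$ so that, from $k_\beta$ on, the preceding estimates hold and the last term of (4.4) is at most $\beta/2$. For small $\sigma>0$ put $\varepsilon=\beta\sigma/(4C_2)$, and let $k(\sigma)$ be the first $k\ge k_\beta$ with $\sum_{j\ge k}\delta_j\le\varepsilon$. Because $\delta_k^{1/k}\to0$,
$$k(\sigma)=o(\ln(1/\sigma)). \tag{4.5}$$

Define
$$\Phi_k=\ln D_\varepsilon(E_k)+\frac{C_3}{\varepsilon}\sum_{j\ge k}\delta_j\ \ge0.$$
If $C_3$ is large enough, independently of $\varepsilon$, then (4.2), (4.3) and Lemma 4.2 show that $\Phi_k$ is nonincreasing for $k\ge k(\sigma)$.

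Suppose that $k\ge k(\sigma)$, $k\in U_2$ and $\gamma_k\ge\sigma$. The right side of (4.4) is then at most $\beta$. Also
$$E_{k+2}=P_{u_{k+1}}P_{u_k}E_kP_{u_k}P_{u_{k+1}}+O(\delta_k+\delta_{k+1}).$$
So (4.2) and Lemma 4.2 give
$$\Phi_k-\Phi_{k+2}\ge\ln\frac4{1+16\beta}. \tag{4.6}$$

Let $k_1$ be the first element of $U$ with $k_1\ge k(\sigma)$. If there is none, then $N(\sigma)\le k(\sigma)$. Otherwise $E_{k_1+1}$ is within $O(\varepsilon)$ of a bounded symmetric matrix of rank at most $t-1$, by (4.3). Hence
$$\Phi_{k_1+1}\le(t-1)\ln(1/\varepsilon)+O(1).$$
Sum (4.6) over the counted indices $k>k_1$. Each difference $\Phi_j-\Phi_{j+1}$ occurs at most twice, so
$$N(\sigma)\le k(\sigma)+1+\frac{2(t-1)\ln(1/\varepsilon)+O(1)}{\ln(4/(1+16\beta))}.$$
Divide by $\log_2(1/\sigma)$, let $\sigma\downarrow0$ using (4.5), and then let $\beta\downarrow0$. ∎

**Theorem 4.4.** *Let Algorithm NTRA use the BFGS or the DFP update. Assume A1–A3, A5 and A6, and for DFP assume also A4. Then*
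$$\limsup_{k\to\infty}\|x_k-x_*\|^{2/k^2}\le2^{-1/(t-1)}, \tag{4.7}$$
*where the right side is $0$ if $t=1$. Furthermore,*
$$\|x_{k+1}-x_*\|=o(\|x_{k-1}-x_*\|),\qquad \|x_k+p_k-x_*\|=o(\|x_{k-1}+p_{k-1}-x_*\|). \tag{4.8}$$

*Proof.* Fix a real number $\ell>t-1$ and a large index $k_0$. The ratios $\gamma_j$ are bounded by (3.11). By Lemma 4.3 there is $C_\ell$ such that $N(\sigma)\le\ell\log_2(C_\ell/\sigma)$ for $0<\sigma\le\sup_j\gamma_j$. Thus, among finitely many ratios indexed by $U_2$, the $i$th largest is at most $C_\ell2^{-i/\ell}$.

Let $n_k$ be the number of elements of $U_2$ in $[k_0,k)$. Let $l_k$ be the number of indices in $[k_0,k]$ outside $U$. Multiplying the ratios gives
$$\log_2e_k\le-\frac{n_k^2}{2\ell}+O(k),\qquad n_k\ge k-k_0-2l_k.$$
For those $k$ with $l_k\le\sqrt k$, we obtain $\log_2e_k\le-(1-o(1))k^2/(2\ell)$.

For $j\notin U$, Lemma 4.1, (3.1) and (3.11) give $\theta_j=O(e_{j-1}^3)=O(\theta_{j-1}^{3/2})$. So $\theta_j\le\theta_{j-1}^{4/3}$ for such $j\ge k_0$. Since $\theta_j$ is decreasing, $\ln(1/\theta_k)\ge\kappa(4/3)^{l_k}$. For those $k$ with $l_k>\sqrt k$, it follows that
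$$e_k\le C\exp\big(-\kappa(4/3)^{\sqrt k}\big),$$
which is eventually the stronger bound. Letting $\ell\downarrow t-1$ proves (4.7).

The first part of (4.8) is contained in Lemma 4.1. For the second, we show that
$$e_{k+1}=o(e_k)+O(\|c_k\|). \tag{4.9}$$
By Lemma 4.1, only the case $k\notin U$, $k+1\in U$ needs proof. Here $F=\hat B_k-I=\hat B_{k+1}-I$, and (3.6) gives
$$\hat z_{k+1}=-F\hat s_k+O(\|c_k\|+e_k^2).$$
By (3.9), $F\hat z_{k+1}=-(I+F)F\hat s_{k+1}=o(\|\hat z_{k+1}\|)$. Take the inner product of the displayed equation with $\hat z_{k+1}$ and use the symmetry of $F$. The result is $\|\hat z_{k+1}\|=o(e_k)+O(\|c_k\|)$, which proves (4.9).

Put $\tilde e_k=\|x_k+p_k-x_*\|$. Since $\alpha=1$, (2.2) gives $d_{k-1}=O(\tilde e_{k-1})$. Hence $e_k=O(\tilde e_{k-1})$, and $\|c_k\|=o(\tilde e_{k-1})$ by (3.2). Now (4.9) yields $\tilde e_k\le e_{k+1}+O(e_k^2)=o(\tilde e_{k-1})$. ∎

Once full steps are taken, the trust region plays no further part. This gives a statement about the classical unconstrained methods.

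**Corollary 4.5.** *Let $m=0$. Suppose that an infinite BFGS or DFP iteration with positive definite matrices eventually takes unit steps. Suppose also that it converges R-linearly to a minimizer near which $\nabla^2f$ is positive definite and Lipschitz. Then (4.7) holds with $t=n$.*

*Proof.* Taylor's theorem gives (3.7), and R-linear convergence gives $\sum\delta_k<\infty$. The proofs of Lemmas 3.3, 4.1 and 4.3 apply with every large index in $U$. So does the proof of (4.7), with $l_k=0$. ∎

## 5. A Lower Bound

For a quadratic function and a small error matrix $E$, an iteration acts approximately as
$$(E,u)\mapsto(P_uEP_u,\ \pm Eu/\|Eu\|).$$
We first find a pair that this map reproduces up to a rotation and a scale factor. The construction obtains the zeros of a polynomial by minimizing an energy, following an idea of Stieltjes (see [18, Section 6.7]).

**Lemma 5.1.** *For every $t\ge2$ there are a number $q\in[1-1/t,1)$, a symmetric matrix $F$ of order $t$, a unit vector $u$ and an orthogonal matrix $Q$ such that*
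$$P_uFP_u=qQFQ^T,\qquad Fu=\|Fu\|\,Qu\ne0. \tag{5.1}$$

*Proof.* Put $N=t-1$ and $\Lambda(a)=\int_0^a\ln\sinh(x/2)\,dx$ for $a\ge0$. For $h\ge0$, minimize
$$\sum_{i=1}^N\xi_i^2+\sum_{j<i}\big[\Lambda(\xi_i-\xi_j-h)-\Lambda(\xi_i-\xi_j+h)\big]$$
subject to $\xi_{i+1}-\xi_i\ge h$ for $1\le i<N$.

Each bracket is convex, because $\coth$ is decreasing on $(0,\infty)$. The function is thus strongly convex and has a unique minimizer $\xi(h)$. In the variables $\xi_i-ih$ the feasible set is fixed and the function is jointly continuous, so $\xi(h)$ is continuous for $h\ge0$.

Let $h>0$. At a boundary point, the derivative towards any interior point is $-\infty$. The minimizer is therefore interior, and
$$2\xi_i=\sum_{j\ne i}\ln\frac{\sinh((\xi_i-\xi_j+h)/2)}{\sinh((\xi_i-\xi_j-h)/2)}. \tag{5.2}$$
The summands are antisymmetric in $i$ and $j$, so $\sum_i\xi_i=0$.

The function $\chi(h)=(e^h-1)\sum_ie^{-\xi_i(h)}$ is continuous and vanishes at $0$. By Jensen's inequality it is at least $N(e^h-1)$. Hence $\chi(h)=1$ for some $h$ with $0<h\le\ln(1+1/N)$. Fix this $h$ and put
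$$q=e^{-h}\ge1-1/t,\qquad a_i=e^{h-\xi_i},\qquad \pi(\zeta)=\prod_{i=1}^N(1-a_i\zeta).$$
Then $a_{i+1}<qa_i$ and $(1-q)\sum_ia_i=1$.

The zeros of $\pi(q\zeta)$ are the distinct numbers $e^{\xi_i}$. At $\zeta=e^{\xi_i}$, equation (5.2) gives
$$\frac{\pi(\zeta)}{\pi(q^2\zeta)}=\prod_{j=1}^Ne^h\,\frac{\sinh((\xi_i-\xi_j+h)/2)}{\sinh((\xi_i-\xi_j-h)/2)}=-q^{-N}\zeta^2.$$
So $\pi(q\zeta)$ divides $\pi(\zeta)+q^{-N}\zeta^2\pi(q^2\zeta)$. Comparing the constant, linear and leading coefficients identifies the quotient:
$$\pi(\zeta)+q^{-N}\zeta^2\pi(q^2\zeta)=(1-\zeta+\zeta^2)\,\pi(q\zeta). \tag{5.3}$$

Next expand
$$J(\zeta)=\frac{\pi(q\zeta)}{\pi(\zeta)}=w_0+\sum_{i=1}^N\frac{w_i}{1-a_i\zeta},\qquad w_0=q^N,\qquad w_i=(1-q)\prod_{j\ne i}\frac{a_i-qa_j}{a_i-a_j}.$$
The weights are positive because $a_{i+1}<qa_i$, and their sum is $J(0)=1$. Take
$$F=\operatorname{diag}(0,a_1,\dots,a_N),\qquad u=(\sqrt{w_0},\dots,\sqrt{w_N})^T.$$
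With $S=(I-\zeta F)^{-1}$ we have $u^TSu=J$ and $u^TFu=J'(0)=1$. It follows that $\zeta u^TSFu=J-1$ and $\zeta^2u^TFSFu=J-1-\zeta$.

Put $F'=P_uFP_u$. By (4.1) and (5.3),
$$\zeta^2(Fu)^T(I-\zeta F')^{-1}Fu=J-1-\zeta-\frac{(J-1)^2}{J}+\zeta^2=1-\zeta+\zeta^2-\frac1J=q^{-N}\zeta^2J(q\zeta).$$
Thus $\|Fu\|^2=q^{-N}$, and $u'=Fu/\|Fu\|$ satisfies $u'^T(I-\zeta F')^{-1}u'=J(q\zeta)$.

Comparing partial fractions shows that $F'$ has the $t$ distinct eigenvalues $0,qa_1,\dots,qa_N$. It also shows that the squared components of $u'$ along the corresponding eigenvectors are $w_0,\dots,w_N$. Taking these unit eigenvectors, with suitable signs, as the columns of $Q$ gives (5.1). ∎

**Theorem 5.2.** *Let $t=n-m\ge2$, and consider*
$$\min\ \tfrac12\|x\|^2\quad\text{s.t.}\quad x^{(t+1)}=\dots=x^{(n)}=0.$$
*For either update and any admissible constants in Algorithm NTRA, there are $x_0$ and $B_0$ such that A1–A6 hold, $B_k\to G$, and*
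$$\|x_k-x_*\|=q^{k^2/2+O(k)}\qquad\text{for some }q\in[1-1/t,1).$$

*Proof.* Take a constant coordinate basis $Z$ and a feasible $x_0$. Then $G=I$, $v_k=0$, $d_k=0$ and $y_k=s_k$. We first construct a sequence of full steps and then check that the algorithm takes them.

With $E_k=X_k^{-1}-I$ and $u_k=s_k/\|s_k\|$, formula (2.5) gives exactly $E_{k+1}=P_{u_k}E_kP_{u_k}$. The full steps satisfy
$$s_{k+1}=-(I+E_{k+1})E_k(I+E_k)^{-1}s_k\quad\text{(BFGS)},\qquad s_{k+1}=(I+E_{k+1})^{-1}E_ks_k\quad\text{(DFP)}.$$
Writing $E_k=\varepsilon F$, we have in both cases
$$s_{k+1}=\pm\varepsilon\|s_k\|\,w(\varepsilon,F,u_k),\qquad w(0,F,u)=Fu.$$
The function $w$ is smooth near $\varepsilon=0$, is odd in $u$, and commutes with orthogonal changes of basis.

Let $q,F_*,u_*,Q$ be given by Lemma 5.1. On pairs consisting of a symmetric matrix and a unit vector, define
$$T_\varepsilon(F,u)=\big(q^{-1}Q^TP_uFP_uQ,\ \ Q^Tw/\|w\|\big),\qquad w=w(\varepsilon,F,u).$$
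By (5.1), the pair $(F_*,u_*)$ is a fixed point of $T_0$. In local coordinates $\xi$ centered at this point,
$$T_\varepsilon(\xi)=K\xi+H(\varepsilon,\xi),\qquad H(0,0)=0,\qquad \partial_\xi H(0,0)=0,$$
where $K$ is a matrix and $H$ is smooth.

We solve $\xi_{k+1}=T_{\varepsilon_k}(\xi_k)$, with $\varepsilon_k=\varepsilon_0q^k$, by the Lyapunov–Perron method. Choose $r\in(q,1)$ different from the moduli of the eigenvalues of $K$. Let $\Pi_-$ and $\Pi_+$ be the spectral projections for the moduli below and above $r$. Consider the equation
$$\xi_k=\sum_{j<k}K^{k-1-j}\Pi_-H(\varepsilon_j,\xi_j)-\sum_{j\ge k}K^{k-1-j}\Pi_+H(\varepsilon_j,\xi_j),$$
where negative powers are taken on the range of $\Pi_+$.

Both sums define bounded linear operators on sequences with the norm $\sup_kr^{-k}\|\xi_k\|$. In this norm the sequence $H(\varepsilon_j,0)$ is $O(\varepsilon_0)$. On a ball of radius $O(\varepsilon_0)$, the Lipschitz constant of $H$ in $\xi$ is $O(\varepsilon_0)$. For small $\varepsilon_0>0$, the contraction principle therefore gives a solution with $\xi_k=O(\varepsilon_0r^k)$. This solution satisfies the required recurrence.

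Let $(F_k,\tilde u_k)$ be the pair with coordinates $\xi_k$. Choose $B_0$ so that $E_0=\varepsilon_0F_0$. Choose a nonzero $s_0$ parallel to $\tilde u_0$ and shorter than the initial radius, and set $x_0=-ZB_0s_0$. By induction,
$$E_k=\varepsilon_kQ^kF_kQ^{-k},\qquad u_k=\pm Q^k\tilde u_k,\qquad \frac{\|s_{k+1}\|}{\|s_k\|}=\varepsilon_0q^k\big(\|F_*u_*\|+O(\varepsilon_0)\big).$$

For small $\varepsilon_0$ the steps decrease in length, and $B_k=I+O(\varepsilon_k)$. Since $\mathrm{pred}=\frac12s_k^TB_ks_k$ and $\mathrm{ared}-\mathrm{pred}=\frac12s_k^T(B_k-I)s_k$, every full step is good. The radius never decreases and (2.6) always holds, so the algorithm generates this sequence. Finally $e_k\asymp\|s_k\|$, and multiplying the ratios proves the theorem. ∎

**Remark.** For either update, let $q_t$ be the supremum of $\limsup_k e_k^{2/k^2}$ over all runs with $n-m=t\ge2$ that satisfy the hypotheses of Theorem 4.4. Theorems 4.4 and 5.2 give
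$$1-\frac1t\ \le\ q_t\ \le\ 2^{-1/(t-1)},\qquad\text{and in particular}\quad q_2=\frac12.$$
The examples also satisfy Assumption A7 of [19]. Thus no R-order greater than one can be guaranteed for $t\ge2$, even under all the hypotheses of that paper.

We have not determined $q_t$ for $t\ge3$, nor bounded the number of iterations before the rate (4.7) takes effect. As in [19], convergence of the whole sequence remains an assumption of the local theorem.
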